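# The Price of a Sliding Window: Online Optimization with Long-Term Budget Constraints against the Offline Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of competing online with a comparator that balances its budget over every window of $K$ consecutive rounds. Liakopoulos et al. (2019) introduced this $K$-benchmark for fixed actions. We let the comparator change its action arbitrarily, with full knowledge of the future. When there are $m$ budgets and each round's functions are seen before acting, the minimax sum of regret and constraint residual over long horizons has order $K\log K\log(m+1)$, up to a factor $\log\log K$. The upper bound does not depend on the horizon $T$ or on the action set. By contrast, disjoint windows cost $\Omega(\sqrt{KT})$. When the functions are revealed after acting, the same upper bound is simply added to the ordinary regret. The proof combines an exact minimax formula, valid for every class of spending patterns, with a new martingale version of Shor's matching theorem. We also give an explicit algorithm with guarantee $O(K\log^2K\log(m+1))$.

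## 1. Introduction

Consider an advertiser who runs a campaign for $T$ rounds. In round $t$ she chooses an investment $x_t$, incurs a loss $f_t(x_t)$, and spends $g_t(x_t)$ more than her per-round allowance. Values and prices may be adversarial. She would like to solve

$$\text{minimize }\sum_{t=1}^T f_t(x_t)\quad\text{subject to}\quad\sum_{t=1}^T g_t(x_t)\le0. \tag{1}$$

No online algorithm can match even the best fixed solution of (1) (Mannor et al., 2009). Liakopoulos et al. (2019) recover sublinear regret, for $K=o(T)$, by requiring the comparator $y$ to satisfy

$$\sum_{s=t}^{t+K-1}g_s(y_s)\le0,\qquad 1\le t\le T-K+1, \tag{2}$$

with $y_1=\dots=y_T$. Their bounds on regret and residual balance at $K^{1/3}T^{2/3}$.

Such a bound mixes two difficulties: predicting the next round, and deciding whether to spend or save. We isolate the second and ask for its exact cost. To do so, we compete with *every* sequence that satisfies (2).

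| Paper | Comparator | Windows | Guarantee |
|---|---|---|---|
| Liakopoulos et al. (2019) | Fixed action | Sliding | Regret $O(\sqrt T+KT/V)$, residual $O(\sqrt{VT})$ |
| Liang & Modiano (2018)* | Offline optimum | Sliding | Regret $O(KT/V)$, backlog $O(\sqrt{(K+V)T})$; lower bound $\Omega(K)$ |
| Braverman et al. (2025) | One action per window | Disjoint | $\tilde\Theta(T/\sqrt K+\sqrt{KT})$ |
| Braverman et al. (2026)* | $N$ experts | Either | $O(K\sqrt{\log N})$ |
| This paper* | Offline optimum | Sliding | $\Omega(K\log K)$ and $O(K\log K\log\log K)$ |

*Table 1.* Bounds for a fixed number of budgets. $V$ is a tuning parameter. A star means that the current functions are seen before acting.

### 1.1. Related work

For $K=1$, Sinha & Vaze (2024) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation. Running their method on blocks gives $\tilde O(\sqrt{KT})$ against fixed $K$-benchmarks. Braverman et al. (2026) make the dependence on $K$ and $\sqrt T$ additive for finite classes of experts. Their factor $\sqrt{\log N}$ is necessary in their model, and it prevents a horizon-free bound against the offline optimum.

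Offline comparators with window constraints come from network control (Neely, 2010; Liang & Modiano, 2018). The latter paper also obtains $O(K)$ when inputs belong to a fixed finite set, with a constant that grows with that set. Our lower bound shows that $O(K)$ cannot hold uniformly. Zhang et al. (2026) separate sliding from disjoint windows qualitatively in an approachability problem.

Our tools have several precedents. The minimax formula uses Bayesian duality (Abernethy et al., 2009) and martingales of posteriors (Aumann & Maschler, 1995). Braverman et al. (2025) use a random-walk price for a lower bound. Our main inequality is related to Shor's (1991) matching theorem for independent uniform points, treated at length by Talagrand (2014). In our setting an adaptive adversary places the points. Deriving martingale bounds from regularizers follows Rakhlin & Sridharan (2017). The explicit algorithm keeps a dyadic hierarchy of reserves, as in Kanoria's (2021) dynamic matching.

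### 1.2. Our contributions

We first express the minimax value of any benchmark defined by spending patterns as a supremum over bounded martingales (Theorem 1). We then evaluate this supremum for sliding windows (Theorem 2):

$$c\,K\log K\,\log(m+1)\ \le\ \text{minimax value}\ \le\ C\,K\log K\,\log\log K\,\log(m+1).$$

The cost of the spend-or-save dilemma therefore stays bounded as $T\to\infty$, but is superlinear in $K$. The main technical step is a martingale inequality (Theorem 3). Section 5 derives separate bounds on regret and residual, and guarantees for hard budgets and queues.

## 2. Online optimization with sliding-window benchmarks

### 2.1. Problem formulation and assumptions

Throughout, $c,C>0$ denote absolute constants that may change between lines. We take $16\le K\le T$; a shorter window can be replaced by a multiple of itself.

**(A1)** The action set $\mathcal X$ is a compact convex subset of a Euclidean space.

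**(A2)** The loss $f_t:\mathcal X\to\mathbb R$ and the coordinates of $g_t:\mathcal X\to[-1,1]^m$ are convex and continuous.

In the *informed* protocol the agent sees $(f_t,g_t)$ before choosing $x_t$. In the *blind* protocol she sees them afterwards, and we also assume:

**(A3)** All $f_t$ and $g_t^i$ are $G$-Lipschitz. A deterministic base algorithm has regret at most $\mathrm{Reg}(y)$ against the sequence $y$ on all $2G$-Lipschitz convex losses.

For example, gradient descent gives $\mathrm{Reg}(y)=O(GD\sqrt T)$ for fixed actions, where $D$ is the diameter of $\mathcal X$ (Zinkevich, 2003).

### 2.2. Performance metric

**Definition 1 (Admissible comparator).** Let $\mathcal A\subseteq([-1,1]^m)^T$ be a nonempty class of spending patterns. A sequence $y\in\mathcal X^T$ is admissible if $(g_t(y_t))_t\in\mathcal A$. We write $\mathcal A_K$ for the patterns whose sums over $K$ consecutive rounds are nonpositive in every coordinate.

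We consider inputs that have an admissible comparator. Regret and residual are

$$R(y)=\sum_t\big(f_t(x_t)-f_t(y_t)\big),\qquad \mathrm{Ctr}=\max_i\Big[\sum_tg^i_t(x_t)\Big]^+.$$

**Definition 2 (Minimax value).** $\mathrm{Val}(\mathcal A)$ is the least $B$ such that, for every $\mathcal X$, some informed algorithm guarantees $R(y)+\mathrm{Ctr}\le B$ for all inputs and all admissible $y$.

**Definition 3 (Martingale width).** Let $\Delta=\{\lambda\in\mathbb R^m_+:\sum_i\lambda^i\le1\}$. Define

$$W(\mathcal A)=\sup_\lambda\ \mathbb E\sup_{a\in\mathcal A}\sum_t\langle\lambda_t,a_t\rangle,$$

where $\lambda$ ranges over $\Delta$-valued martingales. All martingales in this paper are defined on finite probability spaces.

**Example 1 (Disjoint windows).** Let $K$ be even and divide $T$, and impose (2) only on consecutive disjoint blocks. Start a price at $1/2$. In the middle of each block, let it take a fair step of size $\delta=\frac18\sqrt{K/T}$, and freeze it when it leaves $[1/4,3/4]$. It is never frozen with probability at least $3/4$. Spending in the high-price half of each block and saving in the other half then earns $K\delta/2$ per block. The width is thus $\Omega(\sqrt{KT})$.

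## 3. The algorithm

Under (2), a comparator's accumulated savings at a given phase of the window can only increase from one period to the next. Our algorithm tracks a profile over phases and uses it to correct the virtual queue.

Let $n=2^L$ be the least power of two with $n\ge K$, and let $\phi_t=(t-1)\bmod K$. For each dyadic interval $I\subseteq\{0,\dots,n-1\}$ with $|I|\ge2$, let $\chi_I$ equal $1$ on its right half, $-1$ on its left half, and $0$ elsewhere. Set

$$e_I=\frac{nL}{|I|}\chi_I,\qquad\kappa_I=\frac{|I|^2}{4nL},\qquad P(\theta,j)=\sum_I\kappa_I\Big(\theta_Ie_I(j)-\frac{\theta_I^2}2\Big).$$

Let $V=16nL^2$ and $\Phi(z)=V\log(1+\sum_ie^{z^i/V})$.

**Phase-Aware Lagrangian (PAL).** Start with $Q_0=0$, $\theta^i_0=0$ and $\lambda_0=\nabla\Phi(0)$. In round $t$:

1. Set $p^i_{t+1}=P(\theta^i_{t-1},\phi_{t+1})$ for each budget $i$.
2. Play $x_t\in\arg\min_x\ f_t(x)+\Phi(Q_{t-1}+g_t(x)+p_{t+1})$.
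3. Set $Q_t=Q_{t-1}+g_t(x_t)$ and $\lambda_t=\nabla\Phi(Q_t+p_{t+1})$.
4. Let $\theta^i_{t,I}$ be the projection onto $[-1,1]$ of $\big(\lambda^i_{t-1}\theta^i_{t-1,I}+(\lambda^i_t-\lambda^i_{t-1})e_I(\phi_t)\big)/\lambda^i_t$.

Apart from step 2, a round takes $O(mK)$ operations. In the blind protocol, $x_t$ comes from the base algorithm, which is then fed the loss $f_t+\langle\lambda_t,g_t\rangle$.

### 3.1. Price martingale framework

The optimal algorithm for an arbitrary benchmark is characterized as follows.

**Theorem 1 (Minimax formula).** *For every class $\mathcal A$, $\mathrm{Val}(\mathcal A)=W(\mathcal A)$. In the blind protocol, some algorithm guarantees $R(y)+\mathrm{Ctr}\le W(\mathcal A)+\mathrm{Reg}(y)$ for all admissible $y$.*

*Proof.* For the lower bound, fix a martingale $\lambda$. Take $\mathcal X=[-1,1]^m$, $g_t(x)=x$ and $f_t(x)=-\langle\lambda_t,x\rangle$. Every algorithm, even a randomized one, has

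$$\mathbb E\,\mathrm{Ctr}\ge\mathbb E\Big\langle\lambda_T,\sum_tx_t\Big\rangle=\mathbb E\sum_t\langle\lambda_t,x_t\rangle.$$

Hence $\mathbb E[\sup_yR(y)+\mathrm{Ctr}]\ge\mathbb E\sup_a\sum_t\langle\lambda_t,a_t\rangle$.

For the upper bound, identify algorithms with points of the compact product of copies of $\mathcal X$ indexed by input histories. A *scenario* consists of an input, an admissible $y$, and a vertex $\pi$ of $\Delta$. Its cost

$$J=R(y)+\Big\langle\pi,\sum_tg_t(x_t)\Big\rangle$$

is convex and continuous in the algorithm. By compactness, it suffices to achieve $J\le W(\mathcal A)$ on each finite set of scenarios. By the finite-dimensional minimax theorem, it then suffices to achieve $\mathbb EJ\le W(\mathcal A)$ under each prior on that set.

Given a prior, let $\lambda_t=\mathbb E[\pi\mid f_1,g_1,\dots,f_t,g_t]$, and play a minimizer of $f_t+\langle\lambda_t,g_t\rangle$. Then

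$$\mathbb EJ=\mathbb E\sum_t\big[f_t(x_t)+\langle\lambda_t,g_t(x_t)\rangle-f_t(y_t)\big]\le\mathbb E\sum_t\langle\lambda_t,g_t(y_t)\rangle\le W(\mathcal A).$$

In the blind protocol, subtract $\mathrm{Reg}(y)$ from $J$ and run the base algorithm on the losses $f_t+\langle\lambda_t,g_t\rangle$. ∎

## 4. Performance analysis

**Proposition 1 (PAL performance).** *For every $y$ satisfying (2), PAL guarantees*

$$R(y)+\mathrm{Ctr}\le16nL^2\log(m+1)+4n.$$

*In the blind protocol, $\mathrm{Reg}(y)$ is added to the right side.*

The optimal guarantee is smaller by almost a full logarithm.

**Theorem 2 (Price of a sliding window).** *For all $T$ and $m$,*

$$\mathrm{Val}(\mathcal A_K)\le CK\log K\,\log\log K\,\log(m+1).$$

*If $K$ exceeds an absolute constant and $T\ge K^2\log_2(m+1)$, then*

$$\mathrm{Val}(\mathcal A_K)\ge cK\log K\,\log(m+1).$$

The upper bound rests on the next result. Call the elements of $\{0,\dots,n-1\}$ *sites*. Let $\mathcal U$ be the set of arrays $u(t,j)\in[0,n]$, for $1\le t\le T$, that are nondecreasing in time $t$ and $1$-Lipschitz in the site $j$.

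**Theorem 3 (Martingale matching inequality).** *Let $n=2^L$ with $L\ge4$. For all martingale differences $\xi_t$ and all predictable sites $\phi_t$,*

$$\mathbb E\sup_{u\in\mathcal U}\sum_t\xi_tu(t,\phi_t)\le Cn\sqrt{L\log L}\,\Big(\mathbb E\sum_t\xi_t^2\Big)^{1/2}.$$

### 4.1. Outline of the proofs

Summation by parts turns a comparator's savings into an array that is monotone in time and Lipschitz in the phase. Treating its $L$ spatial scales separately gives Proposition 1.

Theorem 3 treats all scales together. We first impose an adapted speed limit on the array, which changes it only on rounds of small total variance. We then use a regularizer made of the entropy of the increments and a slope penalty. When each column of the array is parametrized by its own height, the Hessian of this regularizer dominates a planar Dirichlet form. Effective resistance in the plane is logarithmic, so the regularizer is strongly convex with modulus of order $1/L$. This holds wherever the adversary places the variance.

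For Theorem 2, we cut a price martingale into epochs and charge them to its entropy. The lower bound embeds the Ajtai–Komlós–Tusnády matching problem into the plane of phases and periods.

## 5. Consequences

A bound on $R(y)+\mathrm{Ctr}$ does not by itself bound the residual, since regret can be negative. The following variants address this.

**Corollary 1.** *Assume $|f_t|\le1$, and let $B=CK\log K\log\log K\log(m+1)$. Each of the following is achievable in the informed protocol, against all $y$ satisfying (2).*

*(a) Separate bounds: $R(y)\le B$ and $\mathrm{Ctr}=O(B\log T)$.*

*(b) Hard budgets: suppose rewards $-f_t$ and consumptions $g^i_t+b$ lie in $[0,1]$, where $0<b\le1$, and a null action has zero reward and consumption. Then $R(y)\le(B+1)/b$, and no total consumption exceeds $bT$.*

*(c) Peak backlog: with $J$ ranging over time intervals,*

$$R(y)+\max_{i,J}\Big[\sum_{t\in J}g_t^i(x_t)\Big]^+=O\big(K\log K\log\log K\log(mT)\big).$$

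*In the blind protocol, these hold against fixed comparators after adding $O(GD\sqrt T)$ to $B$ and to the bound in (c).*

Part (a) needs no Slater condition. With $f_t=0$, part (c) bounds all queues of a critically loaded network that allows time sharing. The dependence on $T$ is logarithmic, compared with $\sqrt T$ in the drift-plus-penalty bound of Liang & Modiano (2018).

## 6. Conclusion

The sliding-window condition makes the offline optimum attainable at a cost that does not grow with the horizon. We determined this cost up to a factor $\log\log K$, with the exact order in the number of budgets. Two questions remain open. We have not removed the factor $\log\log K$. Also, our sharpest algorithm comes from a minimax argument, while the explicit one is proved optimal only within a factor $O(\log K)$.

## 7. Appendix with proofs

Write $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. Taylor's theorem gives

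$$\mathrm{kl}(a,b)\ge\frac{(a-b)^2}{2\max(a,b)}. \tag{3}$$

Let $a_1,\dots,a_r$ be a scalar pattern of length $r\ge K$ that satisfies the window constraints. Appending entries equal to $-1$ preserves these constraints. The savings $U_k=-\sum_{t\le k}a_t$ then satisfy $U_{k+K}\ge U_k\ge-K$. Define

$$U(t,j)=U_{K\lfloor(t-1)/K\rfloor+\min(j,K-1)}.$$

This array is nondecreasing in $t$ and $1$-Lipschitz in $j$. For $t\le r$ it takes values in $[-K,U_r+K]$. With $\phi_t=(t-1)\bmod K$, summation by parts gives

$$\sum_{t\le r}\lambda_ta_t=\sum_{t\le r}(\lambda_t-\lambda_{t-1})U(t,\phi_t)-\lambda_rU_r. \tag{4}$$

### 7.1. Proof of Proposition 1

For each $j$ we have $\sum_I\kappa_I\le n/(2L)$, $\sum_I\kappa_I|e_I(j)|\le n/2$ and $\sum_I\kappa_Ie_I(j)^2=nL^2/4$. Put $A=nL^2$. It follows that

$$|P(\theta,j)|\le n\ \text{ for }\|\theta\|_\infty\le1,\qquad\sum_I\kappa_I(|e_I(j)|+1)^2\le2A. \tag{5}$$

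Let $p_1=0$ and $z_t=Q_t+p_{t+1}$. Since $\|z_t-z_{t-1}\|_\infty\le3n$, consecutive prices differ by a factor of at most $e^{6n/V}<2$.

Fix one budget and omit its index. Let $a_t=g_t(y_t)$, $\delta_t=\lambda_t-\lambda_{t-1}$, $r_t=\delta_t/\lambda_t$ and $r_0=0$. Consider the nonnegative measure of mass $\lambda_t$ given by

$$\rho_t=\frac{\lambda_t}n\Big(1+\frac1L\sum_I\theta_{t,I}\chi_I\Big).$$

Let $\theta'_t=\theta_{t-1}+r_t(e(\phi_t)-\theta_{t-1})$ be the value in step 4 before projection. By Haar expansion, this update adds mass $\delta_t$ at site $\phi_t$ to $\rho_{t-1}$. A $1$-Lipschitz function has inner product at most $|I|^2/4$ in absolute value with $\chi_I$. The projection therefore changes its integral by at most

$$\lambda_t\sum_I\kappa_I|\theta'_{t,I}-\theta_{t,I}|\le\frac{\lambda_t}2\sum_I\kappa_I(\theta'^{\,2}_{t,I}-\theta_{t,I}^2)=:d_t.$$

Since $U$ is monotone and $\rho_t\ge0$,

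$$\lambda_T(U_T+K)\ge\langle U(T,\cdot),\rho_T\rangle\ge-K\lambda_0+\sum_t\delta_tU(t,\phi_t)-\sum_td_t.$$

By (4), $\sum_t\lambda_ta_t\le K(\lambda_0+\lambda_T)+\sum_td_t$.

For each $I$, writing $\theta=\theta_{t-1,I}$ and $e=e_I(\phi_t)$, we have

$$\lambda_t\theta'^{\,2}_{t,I}-\lambda_{t-1}\theta^2=\delta_t(2\theta e-\theta^2)+\lambda_tr_t^2(e-\theta)^2.$$

Telescoping gives $\sum_td_t\le\sum_t[P(\theta_{t-1},\phi_t)\delta_t+A\lambda_tr_t^2]$. By (5) and Cauchy–Schwarz, $|P(\theta_{t-1},\phi_t)-p_t|\le2A|r_{t-1}|$. Also $2|r_{t-1}\delta_t|\le\lambda_tr_t^2+2\lambda_{t-1}r_{t-1}^2$, and (3) gives $\lambda_tr_t^2\le4\,\mathrm{kl}(\lambda_t,\lambda_{t-1})$. Hence

$$\sum_t\lambda_ta_t\le K(\lambda_0+\lambda_T)+\sum_tp_t\delta_t+V\sum_t\mathrm{kl}(\lambda_t,\lambda_{t-1}). \tag{6}$$

Now restore the budget index. The Bregman divergence of $\Phi$ is $V$ times the relative entropy between the corresponding distributions on $m+1$ points. Thus

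$$\Phi(z_t)-\Phi(z_{t-1})\le\langle\lambda_t,g_t(x_t)+p_{t+1}-p_t\rangle-V\sum_i\mathrm{kl}(\lambda^i_t,\lambda^i_{t-1}).$$

Sum over $t$, add (6) for every budget, and use $\mathrm{Ctr}\le\Phi(z_T)+n$. For arbitrary actions $x_t$, this gives

$$\sum_t\langle\lambda_t,g_t(y_t)-g_t(x_t)\rangle+\mathrm{Ctr}\le V\log(m+1)+4n.$$

The function $\Phi$ is smooth and coordinatewise increasing. First-order optimality in step 2 therefore shows that $x_t$ minimizes $f_t+\langle\lambda_t,g_t\rangle$, so the sum on the left is at least $R(y)$. In the blind protocol it is at least $R(y)-\mathrm{Reg}(y)$. ∎

### 7.2. Proof of Theorem 3

By scaling, assume $\mathbb E\sum_t\xi_t^2=n^2$. Let $(\mathcal F_t)$ be the filtration. Define the adapted positive weights

$$\mu_t=\xi_t^2+\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]+\frac1T,\qquad\nu_t(j)=\frac{\mu_t}{L(1+|j-\phi_t|)},\qquad\nu_0(j)=n.$$

Then $\mathbb E\sum_t\mu_t\le3n^2$ and $\mathbb E\sum_{t\ge0}\sum_j\nu_t(j)\le7n^2$. For a set of sites $I$ and a set of rounds $J$, write

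$$\mu(I,J)=\sum_{t\in J:\ \phi_t\in I}\mu_t,$$

and define $\xi(I,J)$ likewise. In this subsection, dyadic intervals include singletons.

Given $u\in\mathcal U$, set $\tilde u(T,\cdot)=u(T,\cdot)$ and $\tilde u(0,\cdot)=0$. For $t=T-1,\dots,1$, set

$$\tilde u(t,j)=\max\Big\{u(t,j),\ \max_k\big[\tilde u(t+1,k)-L^5\nu_t(k)-5|j-k|\big]\Big\}.$$

Backward induction shows that $u\le\tilde u\le n$, that $\tilde u$ is $5$-Lipschitz in $j$, and that

$$0\le\tilde u(t+1,j)-\tilde u(t,j)\le L^5\nu_t(j),\qquad0\le t<T. \tag{7}$$

**Lemma 1 (Few altered rounds).** *The set $\mathcal B=\{t:\tilde u(t,\phi_t)>u(t,\phi_t)\}$ satisfies $\sum_{t\in\mathcal B}\mu_t\le5n^2/L^3$.*

*Proof.* Let $t\in\mathcal B$. Unrolling the recursion gives a time $s>t$ and a path $\phi_t,k_t,\dots,k_{s-1}$, of total length $\ell$, such that

$$u(s,k_{s-1})-u(t,\phi_t)>5\ell+L^5\sum_{r=t}^{s-1}\nu_r(k_r).$$

In particular $\ell<n$. Let $I$ be the smallest dyadic interval that contains $\phi_t$ and has $|I|>\ell$. Every $j\in I$ lies within $2\ell$ of $\phi_t$ and within $3\ell$ of $k_{s-1}$. Also $1+|k_r-\phi_r|\le2|I|$ whenever $\phi_r\in I$. Therefore

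$$\sum_{j\in I}\big(u(s,j)-u(t,j)\big)\ge\tfrac12L^4\,\mu(I,[t,s)).$$

Fix $I$. Among the time intervals $[t,s)$ associated with it, a minimal subfamily with the same union covers each round at most twice. The total increase of $u$ over $I$ is at most $n|I|$. The rounds of $\mathcal B$ associated with $I$ thus have weight at most $4n|I|/L^4$. Summing and using $\sum_I|I|=(L+1)n$ proves the claim. ∎

**Lemma 2 (Cost of the alteration).** $\ \mathbb E\sup_{u\in\mathcal U}\sum_t\xi_t\,(u-\tilde u)(t,\phi_t)\le Cn^2$.

*Proof.* For a dyadic interval $I$, put $\beta_I=L^2/|I|$ and

$$X_t=-\beta_I\,\xi(I,[1,t])-\tfrac12\beta_I^2\,\mu(I,[1,t]),\qquad\Gamma_I=\max_{0\le s\le t\le T}(X_t-X_s).$$

Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $e^{X_t}$ is a supermartingale, as in Bercu & Touati (2008).

Mark time $0$, and mark a new time whenever $X$ is at least $1$ below its value at the previous mark. By Doob's inequality, the expected number of marks is at most

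$$1+\mathbb E\max_t(-X_t)\le1+2\beta_In+\tfrac32\beta_I^2n^2\le n^C.$$

If $\Gamma_I>x+1$, then after some mark $X$ exceeds its marked value by more than $x$. For each mark, this has conditional probability at most $e^{-x}$. Hence $\mathbb E\Gamma_I\le CL$. By definition, every time interval $J$ satisfies

$$-\xi(I,J)\le\tfrac12\beta_I\mu(I,J)+\Gamma_I/\beta_I. \tag{8}$$

Let $w=\tilde u-u\in[0,n]$. It is $6$-Lipschitz in $j$, and its total variation in $t$ is at most $2n$ at each site. Define

$$w_I(t)=\big[w(t,\min I)-6(|I|-1)\big]^+,\qquad\gamma_I=w_I-w_{\mathrm{parent}(I)},$$

with $\gamma_I=w_I$ at the root. Then $0\le\gamma_I\le12|I|$ and $w(t,j)=\sum_{I\ni j}\gamma_I(t)$.

The set $\{t:\gamma_I(t)>y\}$ consists of $k_I(y)$ maximal intervals. The integral $\int_0^\infty k_I(y)\,dy$ is at most $\gamma_I(1)$ plus the total variation of $\gamma_I$, hence at most $5n$. Every round with $\phi_t\in I$ and $\gamma_I(t)>0$ lies in $\mathcal B$. Applying (8) to these intervals and integrating over $y\in[0,12|I|]$ gives

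$$-\sum_{t:\,\phi_t\in I}\xi_t\gamma_I(t)\le6L^2\mu(I,\mathcal B)+\frac{5n|I|\,\Gamma_I}{L^2}.$$

Now sum over $I$. By Lemma 1, the first terms total at most $Cn^2$ for every $u$. The second terms do not depend on $u$, and their total has expectation at most $Cn^2$. ∎

It remains to bound the contribution of $\tilde u$. Let $\mathcal V_t$ be the set of arrays $v$ on times $0,\dots,t$ that start at zero, take values in $[0,n]$, are nondecreasing in time, and are $5$-Lipschitz in the site. Interpolate each column linearly to a function $v_j(\tau)$ on $[0,t]$. Define

$$\Omega_t(v)=\sum_{j<n-1}\int_0^t(v_{j+1}-v_j)^2\,\dot v_j\,d\tau+101\sum_{s<t}\sum_j\mathrm{kl}\big(v_j(s+1)-v_j(s),\ \nu_s(j)\big).$$

**Lemma 3 (Strong convexity).** *For every site $i$, the function $\Omega_t(v)-v_i(t)^2/(CL)$ is convex on $\mathcal V_t$.*

*Proof.* By continuity, it suffices to bound second derivatives at arrays with positive increments. Fix such a $v$ and a direction $\omega$ with $\omega_j(0)=0$ for all $j$.

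Write $S=v_{j+1}-v_j$ and $\sigma=\omega_{j+1}-\omega_j$. The second derivative of $S^2\dot v_j$ is

$$2\sigma^2\dot v_j+4S\sigma\dot\omega_j\ \ge\ \sigma^2\dot v_j-100\,\dot\omega_j^2/\dot v_j,$$

because $|S|\le5$. The entropy term contributes $101\sum_j\int\dot\omega_j^2/\dot v_j$. The second derivative of $\Omega_t$ is therefore at least

$$\mathcal E=\sum_{j<n-1}\int(\omega_{j+1}-\omega_j)^2\dot v_j\,d\tau+\sum_j\int\frac{\dot\omega_j^2}{\dot v_j}\,d\tau.$$

We must show that $\omega_i(t)^2\le CL\,\mathcal E$.

*Change of variables.* Let $h_j=v_j(t)$, and define $\psi_j$ by $\psi_j(v_j(\tau))=\omega_j(\tau)$. Extend it continuously by constants outside $[0,h_j]$. Then $\int\psi_j'^{\,2}\,dy=\int\dot\omega_j^2/\dot v_j\,d\tau$. For $y=v_j(\tau)$ we have $|v_{j+1}(\tau)-y|\le5$, so

$$(\psi_{j+1}(y)-\psi_j(y))^2\le2(\omega_{j+1}(\tau)-\omega_j(\tau))^2+10\int_{y-5}^{y+5}\psi_{j+1}'^{\,2}.$$

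Integrating and summing gives

$$\sum_j\int\psi_j'^{\,2}\,dy+\sum_{j<n-1}\int_{-\infty}^{h_j}(\psi_{j+1}-\psi_j)^2\,dy\le101\,\mathcal E. \tag{9}$$

*Averaging over paths.* One side of $i$ contains at least $n/2$ sites. Let $i=i_0,i_1,\dots,i_{n/2}$ be consecutive sites on that side. Draw $s$ uniformly from $[6,12]$ and put $y_k=h_i-sk$. Since $y_{n/2}<0$,

$$\omega_i(t)=\sum_{k<n/2}\Big\{\big[\psi_{i_k}(y_k)-\psi_{i_k}(y_{k+1})\big]+\big[\psi_{i_k}(y_{k+1})-\psi_{i_{k+1}}(y_{k+1})\big]\Big\}.$$

A given height lies in $[y_{k+1},y_k]$ with probability at most $4/(k+1)$. The first bracket thus has mean square at most $\frac{48}{k+1}\int\psi_{i_k}'^{\,2}$. For the second bracket, $y_{k+1}$ has density at most $1/(6(k+1))$, and it lies below both $h_{i_k}$ and $h_{i_{k+1}}$.

By (9), the $k$-th summand therefore has mean square at most $\mathcal E_k/(k+1)$, where $\sum_k\mathcal E_k\le C\mathcal E$. Averaging over $s$ and applying Cauchy–Schwarz yields

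$$|\omega_i(t)|\le\sum_{k<n/2}\sqrt{\frac{\mathcal E_k}{k+1}}\le\sqrt{CL\,\mathcal E}.\qquad∎$$

*Completion of the proof.* For $\eta>0$, let $\Psi_0=0$ and

$$\Psi_t=\max_{v\in\mathcal V_t}\Big[\sum_{s\le t}\xi_sv_{\phi_s}(s)-\frac{\Omega_t(v)}\eta\Big].$$

Let $v^*$ maximize the same expression without its $\xi_t$ term. It can be chosen $\mathcal F_{t-1}$-measurable. Its value is at most $\Psi_{t-1}$, because $\Omega_t\ge\Omega_{t-1}$. By Lemma 3,

$$\Psi_t\le\Psi_{t-1}+\xi_tv^*_{\phi_t}(t)+\max_x\Big(\xi_tx-\frac{x^2}{C\eta L}\Big).$$

Hence $\mathbb E\Psi_T\le C\eta Ln^2$.

Each $\tilde u$ lies in $\mathcal V_T$, and its increments sum to at most $n^2$. By (7),

$$\Omega_T(\tilde u)\le25n^2+101\Big(5n^2\log L+\sum_{t,j}\nu_t(j)\Big).$$

It follows that

$$\mathbb E\sup_u\sum_t\xi_t\tilde u(t,\phi_t)\le Cn^2\Big(\eta L+\frac{\log L}\eta\Big).$$

Take $\eta=\sqrt{(\log L)/L}$ and add Lemma 2. ∎

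### 7.3. Proof of Theorem 2

#### 7.3.1. Upper bound

Put $\Lambda=L\log L$.

**Lemma 4 (One price).** *Let $\lambda_0,\dots,\lambda_T$ be a martingale in $[0,1]$, of any length, with $\lambda_0$ deterministic. Then*

$$\mathbb E\sup_{a\in\mathcal A_K}\sum_{t\ge1}\lambda_ta_t\le CK\lambda_0\Big(1+\Lambda\log\frac1{\lambda_0}\Big).$$

*Proof.* We divide time into epochs. Within an epoch, reset the clock to zero and let $p$ be the starting price. If $p=0$, all later prices vanish and we stop. Otherwise put $\xi_t=(\lambda_t-\lambda_{t-1})/p$, $\phi_t=(t-1)\bmod K$, and

$$Z_t=\sup_{u\in\mathcal U}\Big|\sum_{s\le t}\xi_su(s,\phi_s)\Big|.$$

Let $\tau$ be the first time at which $Z_t>n/8$, with $\tau=\infty$ if there is none. If $\tau<\infty$, the next epoch starts at time $\tau$. Taking $u\equiv n$ shows that $|\lambda_t-p|\le p/8$ before $\tau$.

*Gain in one epoch.* Let $r$ be the number of rounds of the epoch that precede $\tau$. We claim that $\sum_{t\le r}\lambda_ta_t\le2np$. This is immediate if $r<K$. Otherwise, the array $n(U+K)/(U_r^++2n)$ extends to a member of $\mathcal U$. By (4) and $U_r\ge-K$,

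$$\sum_{t\le r}\lambda_ta_t\le\frac p8(U_r^++2n+K)-\lambda_rU_r\le2np.$$

Round $\tau$ contributes at most the next starting price. The total gain is thus at most $(2n+1)\sum p$, where the sum is over epochs.

*Sum of the starting prices.* Condition on the start of an epoch, set $\xi_t=0$ after $\tau$, and let

$$\varepsilon=\mathbb E\sum_t\min(\xi_t^2,|\xi_t|).$$

Let $\xi'_t$ be the conditionally centered version of $\xi_t\mathbf 1\{|\xi_t|\le1\}$. Then $\mathbb E\sum\xi_t'^{\,2}\le\varepsilon$ and $\mathbb E\sum|\xi_t-\xi_t'|\le2\varepsilon$. By Theorem 3, applied to $\pm\xi'$, the final value of $Z$ has mean at most $Cn\sqrt{\Lambda\varepsilon}+2n\varepsilon$.

If $\varepsilon\le c/\Lambda$, Markov's inequality gives $\Pr(\tau=\infty)\ge1/2$. On that event, the terminal price $\lambda_{\rm end}$ is at least $7p/8$. If $\varepsilon>c/\Lambda$, we use (3), which gives

$$\mathrm{kl}(\lambda_t,\lambda_{t-1})\ge\frac p5\min(\xi_t^2,|\xi_t|)\qquad(t\le\tau).$$

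In both cases,

$$p\le C\Lambda\,\mathbb E\sum_{t\text{ in the epoch}}\mathrm{kl}(\lambda_t,\lambda_{t-1})+3\,\mathbb E\big[\lambda_{\rm end}\mathbf 1\{\tau=\infty\}\big].$$

At most one epoch has $\tau=\infty$. In the original clock, the martingale property gives

$$\mathbb E\sum_t\mathrm{kl}(\lambda_t,\lambda_{t-1})=\mathbb E[\lambda_T\log\lambda_T]-\lambda_0\log\lambda_0\le\lambda_0\log\frac1{\lambda_0}.$$

Summing over epochs proves the lemma. ∎

For a $\Delta$-valued martingale, set $\lambda_0=\mathbb E\lambda_1$ and apply Lemma 4 to each coordinate. Since $\sum_i\lambda_0^i\log(1/\lambda_0^i)\le\log(m+1)$, we obtain $W(\mathcal A_K)\le CK\Lambda\log(m+1)$. Theorem 1 gives the upper bound.

#### 7.3.2. Lower bound

We use the theorem of Ajtai, Komlós and Tusnády (1984): for large $N$, the minimum total length of a matching between two independent uniform $N$-point samples in the unit square has expectation at least $c\sqrt{N\log N}$.

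Let $N=\lfloor\sqrt K\rfloor$. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,1]^2$ that vanish on the boundary. Every $1$-Lipschitz function on $[1/3,2/3]^2$ that vanishes at the center extends to a member of $\mathcal L$. Apply the matching theorem in this smaller square. Kantorovich duality and symmetrization give deterministic points $z_1,\dots,z_N$ such that, for independent fair signs $\epsilon_k$,

$$S=\sup_{\psi\in\mathcal L}\sum_k\epsilon_k\psi(z_k)\qquad\text{satisfies}\qquad\mathbb ES\ge c\sqrt{N\log N}.$$

Move each $z_k$ to the nearest of the points

$$\zeta_t=\Big(\frac{t\bmod K}K,\ \frac t{KN}\Big),\qquad0\le t<KN.$$

This changes $S$ by at most $2$, so the lower bound persists for large $K$. Flipping one sign changes $S$ by at most $1$, so $\operatorname{Var}S\le N$.

*One block.* For $\psi\in\mathcal L$, set

$$U_t=\frac K2\Big(\psi(\zeta_t)+\frac t{KN}\Big),\qquad0\le t<KN,$$

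with $U_t=0$ earlier and $U_t=K/2$ later. The map $y\mapsto\psi(x,y)+y$ is nondecreasing from $0$ to $1$, so $U_{t+K}\ge U_t$ for every integer $t$. The pattern $a_t=U_{t-1}-U_t$ therefore satisfies every window constraint. It has $|a_t|\le1$ and is supported on rounds $1,\dots,KN$. Such patterns can be concatenated and padded with zeros.

Let the price move by $\delta\sum_{k:\,z_k=\zeta_{t-1}}\epsilon_k$ in round $t$. If it stays in $[0,1]$, the linear part of $U$ costs at most $K/2$. By summation by parts, the best $\psi$ then earns at least $\frac K2(\delta S-1)$.

*One budget.* Run $q=\lfloor c_1\log N\rfloor$ independent blocks, starting from price $1/2$, with $\delta=1/(8\sqrt{qN})$. Process the signs one at a time, and freeze the price when it leaves $[1/4,3/4]$.

By Kolmogorov's inequality, the price is frozen with probability at most $1/4$. By Chebyshev's inequality, for large $K$ the average of the $q$ copies of $S$ is at least $\mathbb ES/2$ with probability at least $3/4$. For a small enough absolute constant $c_1$, we have $\delta\,\mathbb ES/2\ge2$.

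The comparator therefore earns at least $qK/2$ with probability at least $1/2$. Otherwise it uses $a=0$. Its expected gain is at least $cK\log K$. One further martingale step sends the price to $\{0,1\}$. The construction takes $qKN+1\le K^2$ rounds.

*Several budgets.* Let $r=\lfloor\log_2(m+1)\rfloor$. Start with the uniform distribution on $2^r$ live coordinates, one of which is a dummy that represents no budget. In each of $r$ stages, split the live coordinates into two halves, with the dummy outside the first half. Run the scalar price $p_t$ just constructed. Spread mass $p_t$ evenly over the first half and $1-p_t$ over the second.

The comparator uses the scalar pattern on every budget in the first half, and zero elsewhere. It gains at least $cK\log K$ in expectation. At the end of the stage, exactly one half remains live. Hence $W(\mathcal A_K)\ge crK\log K$, and Theorem 1 completes the proof. ∎

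### 7.4. Proof of Corollary 1

The algorithm of Theorem 2 for horizon $T+K$ has a guarantee on every prefix of length $s\le T$. If $s\ge K$, continue the input with zero losses, with $g\equiv-1$ for $K$ rounds, and with $g\equiv0$ afterwards. This preserves (2) and lowers the residual by at most $K$. If $s<K$, regret plus residual is at most $3K$. After enlarging $C$, we thus have $R_s(y)+\mathrm{Ctr}_s\le B$ for every $s$.

**(a)** In stage $k=0,1,\dots$, run a fresh copy on the losses $2^{-k}f_t$. End the stage when its own residual reaches $3B$. A completed stage $k$ has regret at most $-2^{k+1}B$, and an unfinished one has regret at most $2^kB$. If $k$ stages are completed, then

$$-2T\le R(y)\le(2-2^k)B\le B.$$

Hence $k=O(\log T)$, and $\mathrm{Ctr}\le(k+1)(3B+1)$.

**(b)** Run the algorithm on the losses $bf_t$. Switch to the null action at the first time $s$ when some remaining budget is below $1$, and put $s=T$ if this never happens. Then $\mathrm{Ctr}_s\ge b(T-s)-1$, so

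$$bR(y)\le bR_s(y)+b(T-s)\le B+1.$$

**(c)** In the proof of Theorem 1, let the scenario select a pair $(i,J)$, or nothing, in place of a vertex of $\Delta$. The posterior probabilities $\pi^{i,J}_t$ are martingales. Use the prices $\lambda^i_t=\sum_{J\ni t}\pi_t^{i,J}$. The same computation bounds the expected cost by

$$\sum_{i,J}\mathbb E\sum_{t\in J}\pi^{i,J}_t\,g^i_t(y_t).$$

Apply Lemma 4 to each term on its interval, with the prior probability as the initial value. The prior has entropy at most $\log(mT^2+1)$, which gives the bound.

In the blind protocol, the same three arguments apply using the second statement of Theorem 1. ∎
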